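# Sampling Pulse Streams for Polynomial-Time Recovery: A Three-Quarters Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pulse stream of length $N$ consists of $S$ shifted and scaled copies of one unknown pulse of length $F$. It has $K=SF$ nonzero entries, yet about $S+F$ random measurements determine it. We ask how many Gaussian measurements are needed when the decoder must run in polynomial time. We identify the threshold
$$M_\star=S+F+\sqrt{SF\min(S,\sqrt N)},$$
which is $K^{3/4}$ for densely packed streams with $F\le S\le F^3$. First, we give a polynomial-time decoder that works for every pulse shape, amplitude pattern and set of positions, provided that the pulses start at least $7F$ apart. It uses $M_\star$ measurements, up to logarithms and a factor $F^{\varepsilon}$ on the term $S$. Second, we prove a matching lower bound for stable recovery by low-degree polynomials. The decoder learns high-order spectra of the pulse one order at a time, and no order costs more measurements than the fourth.

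## I. Introduction

Compressive sensing (CS) owes its appeal to a coincidence. For sparse signals, the number of random measurements that preserves a signal also suffices, up to logarithms, to reconstruct it quickly. For richer signal models these two numbers may differ.

Hegde and Baraniuk [1] introduced a model in which an $S$-sparse spike stream is convolved with an unknown pulse of length $F$. They gave a sampling bound of $O((S+F)\log N)$ and two decoders for disjoint pulses. One searches exhaustively over the spike positions, and the other is fast but has no recovery guarantee. To our knowledge, the best polynomial-time guarantee from Gaussian measurements that covers the whole model still ignores the common shape and needs order $SF$ measurements [2].

How much of the saving from $SF$ to $S+F$ is available to an efficient decoder? We show that a definite part of it is. First, we reduce CS recovery to denoising. Second, we construct a denoiser that assumes nothing about the spectrum of the pulse, the coherence of its shifts, or the signs and sizes of the amplitudes. Third, we show that low-degree decoders cannot use substantially fewer measurements. For densely packed streams, where $N$ is a constant multiple of $K$, the threshold is as follows.

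| Number of pulses | $S\le\sqrt F$ | $\sqrt F\le S\le F$ | $F\le S\le F^3$ | $S\ge F^3$ |
|---|---|---|---|---|
| Exhaustive search | $F$ | $F$ | $S$ | $S$ |
| Threshold $M_\star$ | $F$ | $S\sqrt F$ | $K^{3/4}$ | $S$ |

Section II collects the tools, and Section III fixes the model. Section IV states the sampling theorems, Section V describes the decoder, and Section VI discusses limitations and related work. The proofs are in the appendices.

## II. Background

### A. Notation

Throughout, $N$ is sufficiently large and $k_0\ge2$ is a fixed integer. An event holds *with high probability* (w.h.p.) if it fails with probability at most $N^{-c}$, for any constant $c$ prescribed in advance. We write $A\lessapprox B$ if $A\le(\log N)^{C}B$. Outside Appendix E, constants may depend on $k_0$ and $c$. Running times count real arithmetic operations.

### B. Concentration

A polynomial of constant degree in Gaussian variables deviates from its mean by $\lessapprox$ its standard deviation w.h.p. [3, Ch. 6].

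We also use the matrix Bernstein inequality [4]. Let $Z_l$ be independent centered $L\times L$ matrices with $\|Z_l\|\le\rho$. If $\sum\mathbb EZ_lZ_l^*$ and $\sum\mathbb EZ_l^*Z_l$ have norm at most $v$, then
$$\Pr\Big\{\Big\|\sum Z_l\Big\|\ge x\Big\}\le2L\exp\Big(-\frac{x^2}{2v+2\rho x/3}\Big).$$

### C. Low-degree estimation

Polynomials of polylogarithmic degree capture standard spectral and message-passing methods, and their failure is commonly taken as evidence of computational hardness. We use the following bound of Schramm and Wein [5, Thm. 2.2 and Sec. 2.5]. Let $X$ be a random vector, $x$ a scalar function of $X$, and $e$ independent standard Gaussian noise. Every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E(f(X+e)-x)^2\ge\mathbb Ex^2-\sum_{d=0}^D\frac1{d!}\sum_{m_1,\dots,m_d}\kappa(x,X_{m_1},\dots,X_{m_d})^2,\tag{1}$$
where $\kappa$ denotes the joint cumulant.

## III. Signal Model

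Let $\mathbb S_t$ be the circular shift by $t$. For $\Delta\ge F$, the disjoint pulse stream model $\mathcal M(S,F,\Delta)$ of [1] consists of the signals
$$z=\sum_{i=1}^Sa_i\,\mathbb S_{t_i}h\in\mathbb R^N .$$
Here $h$ is a unit vector supported on $\{0,\dots,F-1\}$, the amplitudes $a_i$ are real, and the positions $t_i$ are at circular distance at least $\Delta$ from one another. The *energy* of a set of pulses is the sum of their $a_i^2$.

We observe
$$y=\Phi z+\sigma e,$$
where $\Phi\in\mathbb R^{M\times N}$ and $e\in\mathbb R^M$ have independent standard Gaussian entries. We put
$$M_0=\sqrt{SF\min(S,\sqrt N)},\qquad\text{so that}\quad M_\star=S+F+M_0 .$$

## IV. Sampling Theorems for Efficient Decoders

### A. Sufficient measurements

**Theorem 1.** *There is a constant $C=C(k_0)$ such that the following holds for either choice of $R$:*

*(a) $R=C(F+S\sqrt F\log N)$, for any $\Delta\ge F$;*

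*(b) $R=(\log N)^C(SF^{1/k_0}+M_0)$, provided that $\Delta\ge7F$ and $S>\sqrt N$.*

*Let $T\ge1$ be an integer and $M\ge32RT$. There is a randomized polynomial-time decoder such that, for each $z\in\mathcal M(S,F,\Delta)$ and $\sigma\ge0$, with probability at least $1-TN^{-9}$,*
$$\|\widehat z-z\|^2\le4^{-T}\|z\|^2+11\,\frac{TR\sigma^2}{M}.\tag{2}$$

When $S\le\sqrt N$ we have $M_0=S\sqrt F$, so the two parts together cover all $N$, $S$ and $F$. Theorem 1 is proved in Appendices A–D. For comparison, Appendix A also shows that exhaustive search achieves (2) with $R=O(F+S\log N)$.

### B. Necessary measurements

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N\ge2S\Delta$, $0<\sigma\le1$ and $D\ge1$, and suppose that*
$$M+S+F\le\frac{\sigma^2M_0}{(D\log N)^C}.\tag{3}$$
*Then there is a distribution on $\mathcal M(S,F,\Delta)$ with $\mathbb E\|z\|^2=1$ such that*
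$$\mathbb E\|f_\Phi(y)-z\|^2\ge1-\frac1{\log N}$$
*for every decoder $f_\Phi$ whose coordinates are polynomials of degree at most $D$ in $y$. The coefficients may depend arbitrarily on $\Phi$.*

Such a decoder is barely better than the output $0$. The proof is in Appendix E.

The model contains subspaces of dimensions $S$ and $F$, so the other two terms of $M_\star$ are necessary for any decoder. At a fixed noise level, the two theorems therefore agree up to logarithms whenever $M_0\ge SF^{\varepsilon}$ for some fixed $\varepsilon>0$. Otherwise they agree up to logarithms and $F^{\varepsilon}$.

## V. Recovery of Pulse Streams

### A. Reduction to denoising

**Lemma 1.** *Let $R\ge C\log N$. Suppose that, for each $z\in\mathcal M(S,F,\Delta)$, an algorithm given $z+g$ with $g$ standard Gaussian returns an estimate with squared error at most $R$ w.h.p. If $M\ge32RT$, then $T$ calls to this algorithm yield (2) with probability at least $1-TN^{-9}$.*

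We therefore work with $Y=z+g$ from now on. Two devices simplify the algorithms.

*Copies.* Take $Y$ and $q-1$ vectors of artificial noise, and mix them by an orthogonal $q\times q$ matrix with constant first column. This gives $q$ independent observations of $z/\sqrt q$ (Gaussian cloning, as in [6]). We need only a constant number of copies, so after rescaling we may give each step fresh ones. Adding artificial imaginary noise makes the noise standard complex Gaussian when desired.

*Guessing.* Given polynomially many candidates, choose the one nearest to a fresh copy. By a union bound, its squared error is $O(\text{best squared error}+\log N)$ w.h.p. We may thus guess any parameter that has polynomially many values.

### B. Matching against one pulse

For part (a), the strongest pulse serves as a noisy template. Superscripts index copies.

> **Algorithm 1: Template matching**
> 1. Guess the position $t_*$ of a largest pulse. Let $U^3,U^4$ be the $F$ samples of $Y^3,Y^4$ starting at $t_*$.
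> 2. Minimize $\Gamma(x)=\langle Y^1-x*U^3,\;Y^2-x*U^4\rangle$ over $x\in[-1,1]^N$ with at most $S$ nonzeros, spaced at least $\Delta$ apart.
> 3. Project $Y^5$ onto $\{\widehat x*v:v\in\mathbb R^F\}$, where $\widehat x$ is the minimizer.

Two noisy windows can be compared only when each has energy about $\sqrt F$. This is the source of the term $S\sqrt F$.

### C. Forms and frames

Now assume that $\Delta\ge7F$ and $S>\sqrt N$, and put $n=N/F$. Since $N\ge7SF$, we have $n\ge S$ and $n\ge4F$. Pulses may now be too weak to be compared in pairs, so we pool them to learn better detectors.

We cut the data into *frames* of length $L\le4F$ and write each frame in unitary Fourier coordinates $\omega\in\mathbb Z_L$. A shift by $t$ then acts as multiplication by $\chi_t(\omega)=e^{-2\pi\mathrm i\omega t/L}$.

A *$(k,s)$-form* is a map
$$f(v_1,\dots,v_k)=\sum_{\omega_1+\dots+\omega_k=s}U(\omega_1,\dots,\omega_k)\prod_jv_j(\omega_j),\qquad\sum|U|^2=1.$$
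Shifting all arguments by $t$ multiplies $f$ by $\chi_t(s)$. For $\nu\ge0$, let $\nu^{*j}$ be the $j$-fold convolution on $\mathbb Z_L$, and put $p_j(\nu)=\max_s\nu^{*j}(s)$ and $p_0(\nu)=1$.

**Lemma 2.** *Let $f$ be a $(k,s)$-form, let $|v_j|^2\le b_j\nu$ pointwise, and let the $g_j$ be independent standard complex Gaussian vectors. Then $f(v_1+g_1,\dots,v_k+g_k)$ has mean $f(v_1,\dots,v_k)$, with*
$$|\text{mean}|^2\le\nu^{*k}(s)\prod_jb_j,\qquad\text{variance}\le\sum_{J\subsetneq\{1,\dots,k\}}p_{|J|}(\nu)\prod_{j\in J}b_j .$$

Write $\mu(\omega)=|h(\omega)|^2$ and $p_k=p_k(\mu)$. Since $\mu$ is a probability vector, $p_k\ge1/L$. The best form of order $k$ responds to pulse $i$ with squared mean $a_i^{2k}p_k$. By Lemma 2, every form of order $k$ has small variance on a pulse that is invisible at all lower orders. We therefore remove each pulse as soon as it becomes visible.

We use weighted frames in two settings.

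*Stream setting.* Here $L=2F$. Each position $t$ has a long frame and a short frame. The long frame has weight $1/F$ and consists of the $2F$ samples starting at $t$. The short frame has weight $-1/F$ and consists of the $F$ samples starting at $t$, padded with artificial noise. These weights cancel the contributions of truncated pulses.

To *remove* the pulse met by a frame at $t$, we record the interval $[t-F,t+3F)$ and overwrite it with artificial noise in the later rounds. We skip frames that start within $3F$ of one already processed.

*Framed setting.* Here $L=4F$. Each of at most $S$ pulses has its own frame, with weight $1$ and signal $z_i=a_i\chi_{t_i}h$. The pulse $h$ may be any unit vector in $\mathbb C^L$. Removing a pulse means discarding its frame.

### D. The sieve

Let $\eta=(\log N)^{-5}$ and $\Lambda_0=1$. Let $\Lambda_1,\dots,\Lambda_{k_0},\Lambda$ be powers of $\log N$, each exponent sufficiently large in terms of the previous ones. Put
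$$R_1=\Lambda(S+M_0)+S(32\Lambda_{k_0}F)^{1/k_0}.$$

> **Algorithm 2: The sieve**
>
> Start with $f_{1,s}(v)=v(s)$. For $k=1,\dots,k_0$:
> 1. *Train* (if $k\ge2$). For each $s$, define the vector
> $$X_s(v_1,\dots,v_k)=\big(f_{k-1,s-\omega}(v_1,\dots,v_{k-1})\,v_k(\omega)\big)_{\omega\in\mathbb Z_L}.$$
> Let $\widehat\Sigma_s$ be the Hermitian part of the weighted sum over frames of $X_s(Y^1,\dots,Y^k)X_s(Y^{k+1},\dots,Y^{2k})^*$. Set $f_{k,s}=u^*X_s$, where $u$ is a top unit eigenvector of $\widehat\Sigma_s$.
> 2. *Test.* Evaluate all $f_{k,s}$ on $k$ fresh copies of each frame. A frame *fires* if $\max_s|f_{k,s}|^2>\Lambda_k$. Remove the pulses met by firing frames.

For every unit vector $u$, the map $u^*X_s$ is a $(k,s)$-form. Each training step is thus a rank-one problem in dimension $L$, whatever the order $k$.

Call a round *active* if the pulses present at its start have energy at least $\Lambda(S+M_0)$.

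**Lemma 3.** *In either setting, w.h.p., no frame without signal ever fires, and in every active round $k$:*

1. *$|f_{k,s}(h,\dots,h)|^2\ge\mu^{*k}(s)-\eta p_k$ for all $s$;*
2. *every pulse with $a_i^{2k}p_k>8\Lambda_k$ is removed;*
3. *in the framed setting, no pulse with $a_i^{2k}p_k\le\Lambda_k/4$ is removed.*

*The pulses left at the end have energy at most $R_1$.*

### E. Phases and alignment

The sieve on the stream locates all pulses except a set of small energy. The recorded intervals, cut from untouched copies, put us in the framed setting. There we run the sieve on a shrinking sequence of frequency bands, and each run reveals one Fourier phase. Let $P(\omega)=\|a\|^2|h(\omega)|^2$.

**Lemma 4.** *In the framed setting, a polynomial-time procedure with guessing finds w.h.p. a set $\Omega\subseteq\mathbb Z_L$ and a vector $w$ supported on $\Omega$ with two properties.*

1. *$\sum_{\omega\notin\Omega}P(\omega)\lessapprox R_1$.*
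2. *After replacing $h$ by a signed shift of itself, $\|a\|h(\omega)/w(\omega)$ has modulus in $[2^{-1/2},2^{1/2}]$ and argument in $[-\pi/6,\pi/6]$ for all $\omega\in\Omega$.*

This rough template suffices for accurate alignment if we compare the frames with one another and use $w$ only to choose test directions. Let $\|v\|_w$ be the maximum, over $t$ and $t'$, of the norm of the projection of $v$ onto $\operatorname{span}(\chi_tw,\chi_{t'}w)$.

> **Algorithm 3: Denoising when $S>\sqrt N$**
> 1. Run the sieve on the stream, and take the recorded intervals as frames.
> 2. Compute $\Omega$ and $w$ by Lemma 4.
> 3. Guess the frame $i_1$ of largest amplitude. For each $i$, choose $c_i\in[-1,1]$ and a shift $d_i$ that minimize $\|Y_i-c_i\chi_{d_i}Y_{i_1}\|_w$.
> 4. Project a fresh copy of the frames onto $\{(c_i\chi_{d_i}v)_i:\operatorname{supp}v\subseteq\Omega\}$.
> 5. Return the real parts of the results to their intervals, and output zero elsewhere.

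### F. Computational complexity

In Algorithm 1 the pulses are disjoint, so $\Gamma$ is a constant plus a sum of one-variable quadratics. Dynamic programming minimizes it.

In Algorithm 2, the forms $f_{k,s}$ for all $s$ can be evaluated together in $O(kL^2)$ operations. Algorithm 3 runs the sieve at most $L+1$ times per guess, and its Step 3 consists of one-variable convex problems. The total time is polynomial in $N$ and $M$.

## VI. Discussion and Conclusions

Under Gaussian sampling, an efficient decoder can obtain a substantial part of the saving promised by the pulse stream model. Theorem 2 indicates that it cannot obtain the rest.

Several limitations remain. Theorem 2 is unconditional for polynomial decoders, but it is only evidence about general polynomial-time algorithms. It also concerns Gaussian matrices only, and designed measurements can behave differently, as they do for sparse low-rank matrices [7]. Theorem 1 holds for each fixed signal rather than for all signals at once. When $F\le\Delta<7F$ and $S>\sqrt N$, we prove only part (a), which does not match the lower bound. We have not tested the algorithms numerically.

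If the pulses lie on a known grid, the stream is a row-sparse matrix of rank one. Sparse power factorization then needs about $S+F$ measurements when one amplitude dominates [8], and more as this assumption is relaxed [9]. Guarantees for short-and-sparse deconvolution, such as [10], use all samples of the signal and assume random spikes and incoherent shifts.

Our denoising problem is multi-target detection [11], [12] with unknown real amplitudes. Its framed version is multi-reference alignment, studied in high dimension in [13], [14]. The moment methods of [11], [12], [14] invert third-order statistics, which vanish on average under random signs. For special spectra, moments of high order are needed to identify the pulse [15].

We have borrowed several ideas. Learning tensor powers through nested projections is due to Li and Liu [16], who used it to cluster Gaussian mixtures with polynomially many samples. Our sharp count comes from splitting their recursion by frequency and removing pulses as they become visible. Using a denoiser for CS recovery follows [17], [18]. The alignment step is a minimum-distance estimator in the spirit of [19], and Appendix D uses dissociated sets [20]. Conditioning within cumulant lower bounds appears in [21].

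## Appendix A: Proof of Lemma 1

Split the measurements into $T$ batches of $m=\lfloor M/T\rfloor\ge16R$ rows, and start from $\widehat z=0$. Given a new batch $(\Phi,y)$, put
$$r=z-\widehat z,\qquad v^2=\|r\|^2+\sigma^2,\qquad b=y-\Phi\widehat z .$$
If $b=0$, keep $\widehat z$. Otherwise draw a standard Gaussian vector $g'$ and form
$$Y=\widehat z+\frac{\Phi^\top b+\|b\|g'}m,\qquad\tau=\frac{\sqrt2\,\|b\|}m .$$

Given $b$, the rows of $\Phi$ are independent with laws $\mathcal N(b_jr/v^2,\,I-rr^\top/v^2)$. Write $\chi=\|b\|/v$, so that $\chi^2$ is chi-squared with $m$ degrees of freedom. Conditionally on $b$,
$$\frac{Y-z}\tau\sim\mathcal N\Big(\frac{\theta r}v,\;I-\frac{rr^\top}{2v^2}\Big),\qquad\theta=\frac{\chi^2-m}{\sqrt2\,\chi}.$$
This law differs from the standard Gaussian only along $r$. Maximizing the one-dimensional density ratio shows that the ratio is at most $\sqrt2e^{\theta^2}$.

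With probability at least $1-N^{-10}$, we have $\chi^2\le2m$ and $\theta^2=O(\log N)$. The ratio is then polynomial in $N$, so the denoiser still succeeds w.h.p. on $Y/\tau$. Multiplying its output by $\tau$ gives a new estimate with squared error at most
$$R\tau^2\le\frac{4Rv^2}m\le\frac{\|r\|^2}4+\frac{4R\sigma^2}m .$$
Iterating, and using $m\ge M/(2T)$, proves (2). ∎

*Exhaustive search.* Let $\widehat z$ be the point of the model nearest to $z+g$. For fixed positions, the signals of the model are the matrices of rank at most one in an $S\times F$ array of coordinates. Let $z^\circ$ be the signal nearest to $z$ among those with the positions of $\widehat z$. Then $\|z^\circ-z\|\le\|\widehat z-z\|$, and $\widehat z-z^\circ$ has rank at most two. A union bound over at most $N^S$ position sets gives, w.h.p.,
$$\|\widehat z-z\|^2\le2\langle g,\widehat z-z^\circ\rangle+2\langle g,z^\circ-z\rangle=O\big(\sqrt{F+S\log N}\big)\|\widehat z-z\| .$$
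Lemma 1 thus applies with $R=O(F+S\log N)$.

## Appendix B: Proof of Theorem 1(a)

For the correct guess, $U^j=u+g_*^j$, where $u$ is the largest pulse. Moreover $z=x_0*u$ for a feasible $x_0$. For any feasible $x$, put $r=z-x*u$. Then
$$\begin{aligned}\Gamma(x)-\langle g^1,g^2\rangle={}&\|r\|^2+\langle r,g^1+g^2\rangle-\langle r,x*(g_*^3+g_*^4)\rangle\\&+\sum_t\Big(x_t^2\langle g_*^3,g_*^4\rangle-x_t\langle g^1,\mathbb S_tg_*^4\rangle-x_t\langle g^2,\mathbb S_tg_*^3\rangle\Big).\end{aligned}$$
The following three bounds hold w.h.p. for all feasible $x$ at once.

- The vector $r$ lies in one of at most $(N+1)^S$ fixed subspaces of dimension at most $S+1$. Hence the second term is $O(\sqrt{S\log N})\|r\|$.
- If $x_t\ne0$, the restriction $r_t$ of $r$ to $[t,t+F)$ lies in a plane that depends only on $t$. Hence the third term is $O(\sqrt{\log N})\sum_{x_t\neq0}\|r_t\|=O(\sqrt{S\log N})\|r\|$.
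- Each inner product in the last sum is $O(\sqrt F\log N)$, and at most $S$ summands are nonzero.

The inequality $\Gamma(\widehat x)\le\Gamma(x_0)$ now gives $\|z-\widehat x*u\|^2=O(S\sqrt F\log N)$. Step 3 projects onto a subspace of dimension at most $F$ that contains $\widehat x*u$, which adds $O(F+\log N)$ to the squared error. Lemma 1 completes the proof. ∎

## Appendix C: Proofs of Lemmas 2 and 3

### Lemma 2

Expand $f$ according to the set $J$ of arguments that take the signal rather than the noise. The resulting terms are orthogonal. By Cauchy–Schwarz, the term for $J$ has second moment
$$\sum_{(\omega_j)_{j\notin J}}\Big|\sum_{(\omega_j)_{j\in J}}U\prod_{j\in J}v_j(\omega_j)\Big|^2\le\sum_{\omega}|U(\omega)|^2\,\nu^{*|J|}\Big(s-\sum_{j\notin J}\omega_j\Big)\prod_{j\in J}b_j .$$
The full set $J$ gives the mean, and the proper subsets give the variance. ∎

### Properties of the frames

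In both settings there is a function $\nu\ge\mu$, with $p_j(\nu)\le(C\log N)^{2j}p_j$, such that the following hold.

**(F1)** The signal $v$ in a frame either vanishes or comes from a single pulse $i$ and satisfies $|v|^2\le a_i^2\nu$. Every pulse has a frame with $v=a_i\chi_th$ for some $t$.

**(F2)** If $\Psi$ is shift invariant and $\Psi(0)=0$, the weighted sum of $\Psi(v)$ over the frames equals $\sum_i\Psi(a_ih)$.

**(F3)** The frames split into families of at most $n$ frames each. Within a family, the noises are independent, the weights are equal, and each pulse meets at most two frames. The absolute values of the family weights sum to at most $8$.

In the framed setting these are immediate, with $\nu=\mu$. Consider the stream setting.

For (F1), the separation ensures that a frame meets at most one pulse. Truncating $h$ to an interval convolves its spectrum with a kernel bounded by $G(\omega)=1/\max(1,|\omega|)$, where $|\omega|$ is the distance to $0$ in $\mathbb Z_L$. By Cauchy–Schwarz we may take $\nu=\|G\|_1(G*\mu)$, and $\|G\|_1=O(\log N)$.

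For (F2), each proper prefix and each proper suffix of a pulse occurs in exactly one long frame and one short frame. The whole pulse occurs in $F+1$ long frames and one short frame.

For (F3), greedy coloring splits the frames of each length into at most $4F$ families of disjoint frames.

Finally, a frame that meets pulse $i$ starts in $(t_i-2F,t_i+F)$. Its recorded interval therefore contains that pulse and lies in $(t_i-3F,t_i+4F)$. Since $\Delta\ge7F$, a pulse met by a firing frame is recorded exactly once, and the recorded intervals are disjoint. Removal leaves the other pulses intact.

### Lemma 3

We condition on the earlier steps, so that the current forms and pulses are fixed. On a frame without signal, every form has mean $0$ and variance $1$. Such frames therefore never fire.

For the remaining claims we use induction on $k$. If round $k$ is active, then so were the earlier rounds. Every remaining pulse thus satisfies
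$$a_i^{2j}p_j\le8\Lambda_j\qquad(j<k).\tag{4}$$
By Lemma 2 and (F1), every $(k,s)$-form has variance at most
$$V_k=2^{k+3}(C\log N)^{2k}\Lambda_{k-1}$$
on every frame. We choose $\Lambda_k$ so large that a form of variance at most $V_k$ stays within $\eta\sqrt{\Lambda_k}$ of its mean w.h.p.

*Training error.* Let $k\ge2$. Put $E=\sum_ia_i^{2k}$, summed over the remaining pulses, and $m_s=X_s(h,\dots,h)$. By (F2) and the independence of the copies,
$$\mathbb E\widehat\Sigma_s=E\,m_sm_s^* .$$
On each frame, $X_s$ has covariance at most $V_kI$, because $u^*X_s$ is a form for every unit vector $u$. On a frame that meets pulse $i$, Lemma 2 and (4) give
$$\|\mathbb EX_s\|^2\le a_i^{2k}\nu^{*k}(s)\le L\cdot a_i^2p_1(\nu)\cdot a_i^{2(k-1)}p_{k-1}(\nu)\lessapprox L .$$
Hence $\|X_s\|^2\lessapprox L$ in expectation and w.h.p. We may truncate $X_s$ at this level, which changes its mean by an arbitrarily small power of $N$.

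Apply the matrix Bernstein inequality to one family. Its parameters satisfy $\rho\lessapprox L$ and
$$v\lessapprox L\,\Big\|\sum\mathbb EX_sX_s^*\Big\|\le L\big(nV_k+2E\nu^{*k}(s)\big).$$
Summing over the families, and using $n\ge L$, we obtain
$$e_s:=\|\widehat\Sigma_s-Em_sm_s^*\|\lessapprox\sqrt{Ln}+\sqrt{LE\nu^{*k}(s)}.$$

The remaining energy is at least $\Lambda(S+M_0)$, and in particular at least $S$. The power mean inequality therefore gives
$$E\ge\frac{(\sum_ia_i^2)^2}S\ge\frac{\Lambda^2M_0^2}S=\Lambda^2F^{3/2}n^{1/2}\ge\frac{\Lambda^2L^{3/2}n^{1/2}}8 .$$
This is the step that determines the threshold $M_0$. It follows that
$$e_s/E\lessapprox\Lambda^{-1}\big(1/L+\nu^{*k}(s)\big),\tag{5}$$
where the hidden factor does not depend on $\Lambda$.

*Accumulated error.* Put $\gamma_k(s)=|f_{k,s}(h,\dots,h)|^2$. Then $\gamma_1=\mu$ and $\|m_s\|^2=(\gamma_{k-1}*\mu)(s)$. Since $u$ is a top eigenvector of $\widehat\Sigma_s$,
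$$\gamma_k(s)=|u^*m_s|^2\ge(\gamma_{k-1}*\mu)(s)-2e_s/E .$$
We unroll this recursion using (5). Convolution with $\mu$ preserves constants, and $\nu^{*j}*\mu^{*(k-j)}\le\nu^{*k}$. Hence
$$\mu^{*k}(s)-\gamma_k(s)\lessapprox\Lambda^{-1}\big(1/L+p_k(\nu)\big)\lessapprox p_k/\Lambda .$$
For $\Lambda$ large enough, this proves claim 1.

*Tests.* Suppose that $a_i^{2k}p_k>8\Lambda_k$. Take a frame containing the whole pulse and a maximizer $s$ of $\mu^{*k}$. By claim 1, the test value has mean of modulus at least $2\sqrt{\Lambda_k}$, so the frame fires. This is claim 2.

Under the hypothesis of claim 3, all the means have modulus at most $\sqrt{\Lambda_k}/2$, so the frame does not fire.

If some round is inactive, the final energy is less than $\Lambda(S+M_0)$. Otherwise, claim 2 and $p_{k_0}\ge1/(4F)$ show that each surviving pulse has $a_i^2\le(32\Lambda_{k_0}F)^{1/k_0}$. In both cases the final energy is at most $R_1$. ∎

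## Appendix D: Proofs of Lemma 4 and Theorem 1(b)

### Lemma 4

*Power spectrum.* Put $\widetilde P(\omega)=\operatorname{Re}\sum_iY_i^1(\omega)\overline{Y_i^2(\omega)}$. W.h.p., $|\widetilde P-P|\lessapprox\sqrt S+\sqrt P$ at every frequency. Let $A_0=\{\omega:\widetilde P(\omega)\ge\Lambda\sqrt S\}$. On $A_0$ we have $1/2\le\widetilde P/P\le2$. The energy outside $A_0$ is $\lessapprox F\sqrt S\le M_0$.

Guess a median pulse $i_0$. This means that the pulses with $|a_i|\le|a_{i_0}|$ carry at least half of the energy, and so do those with $|a_i|\ge|a_{i_0}|$. Then $a_{i_0}^2/\|a\|^2\ge1/(2S)$. Guess also a power of two $\alpha$ with $\alpha\le a_{i_0}^2/\|a\|^2<2\alpha$. Replace $h$ by a signed shift so that $t_{i_0}=0$ and $a_{i_0}>0$.

Fix a band $A\subseteq A_0$ with $\sum_A\widetilde P\ge4R_1$. We will select a frequency $\omega_A\in A$ using only $\widetilde P$, $\alpha$ and $A$. We will then estimate the argument of $h(\omega_A)$ to within $\pi/6$.

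*Choice of order.* Replace the coordinates outside $A$ by artificial noise, and renormalize $h$ and the $a_i$ for this restricted data. This leaves $P$ on $A$ and the ratios of the amplitudes unchanged. Write $\lambda=a_{i_0}$. The known function $\widetilde\mu=\alpha\widetilde P\,1_A$ is within a factor $4$ of $\lambda^2\mu$.

Let $k$ be the least index with $p_k(\widetilde\mu)\ge4^{-k-1}\Lambda_k$. We have $k\le k_0$, because $\lambda^2\ge R_1/S$ and therefore $\lambda^{2k_0}p_{k_0}\ge8\Lambda_{k_0}$. Let $s$ maximize $\widetilde\mu^{*k}$. Then
$$\lambda^{2j}p_j\le\Lambda_j/4\quad(j<k),\qquad\mu^{*k}(s)\ge16^{-k}p_k,\qquad\lambda^{2k}\mu^{*k}(s)\gtrsim\Lambda_k.\tag{6}$$

Run the sieve on the restricted data. By claim 3 of Lemma 3, the pulses with $|a_i|\le\lambda$ survive until round $k$. They have energy at least $R_1$, so that round is active.

By claim 1 and (6), the form $f=f_{k,s}$ has $|f(h,\dots,h)|^2\ge(1-O(\eta))\mu^{*k}(s)$. Its coefficient tensor is thus within $O(\sqrt\eta)$ in Euclidean norm of
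$$\theta\,\mu^{*k}(s)^{-1/2}\prod_j\overline{h(\omega_j)}$$
for some $\theta$ with $|\theta|=1$. Consequently, for all $t$,
$$f(h,\dots,h,\chi_th)=\theta\sqrt{\mu^{*k}(s)}\Big(\sum_\omega\beta(\omega)\chi_t(\omega)+O(\sqrt\eta)\Big),\qquad\beta(\omega)=\frac{\mu(\omega)\mu^{*(k-1)}(s-\omega)}{\mu^{*k}(s)} .$$
Here $\beta$ is a probability vector on $A$.

*Coarse alignment.* For every frame $i$, including those removed by this sieve, use fresh copies to compute
$$Q_i(t)=\frac{f(Y_{i_0}^1,\dots,Y_{i_0}^{k-1},\chi_{-t}Y_i^k)}{f(Y_{i_0}^1,\dots,Y_{i_0}^k)} .$$
Put $\ell_i=\max(1,|a_i|/\lambda)$. By Lemma 2 and (6), the numerator has variance at most $\ell_i^2V_k$, and the denominator has variance at most $V_k$. The mean of the denominator has modulus $\gtrsim\sqrt{\Lambda_k}$. Hence, w.h.p.,
$$Q_i(t)=\frac{a_i}\lambda\sum_\omega\beta(\omega)\chi_{t_i-t}(\omega)+O(\ell_i\sqrt\eta).$$

Let $q_i$ be the maximum of $\epsilon\operatorname{Re}Q_i(t)$ over signs $\epsilon$ and shifts $t$, attained at $(\epsilon_i,\widehat t_i)$. Then $q_i=|a_i|/\lambda+O(\ell_i\sqrt\eta)$. The set $I=\{i:q_i\ge1/2\}$ contains every pulse with $|a_i|\ge\lambda$, and $q_i\asymp|a_i|/\lambda$ on $I$.

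For $i\in I$, the residual misalignment $\psi_i=\epsilon_i\operatorname{sgn}(a_i)\chi_{t_i-\widehat t_i}$ satisfies $\operatorname{Re}\sum\beta\psi_i\ge1-O(\sqrt\eta)$. By Cauchy–Schwarz,
$$\sum_\omega\beta(\omega)|\psi_i(\omega)-1|=O(\eta^{1/4}).\tag{7}$$

*Choice of frequency.* Define $\widetilde\beta$ in the same way as $\beta$, with $\widetilde\mu$ in place of $\mu$. It is a known probability vector, and $\widetilde\beta\le16^k\beta$. The functions $\pm\chi_t$ form a group of order at most $2L$. Let $\mathcal B$ consist of its elements $\psi$ with
$$\sum_\omega\widetilde\beta(\omega)|\psi(\omega)-1|\le\frac1{4\log_2(2L)} .$$
By (7) and the choice of $\eta$, we have $\psi_i\in\mathcal B$ for all $i\in I$.

Take a maximal subset $\{\phi_1,\dots,\phi_r\}$ of $\mathcal B$ whose $2^r$ subset products are distinct. Then $r\le\log_2(2L)$. By maximality, every $\psi\in\mathcal B$ is a product of the $\phi_j$ with exponents in $\{0,\pm1\}$. Therefore
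$$\max_{\psi\in\mathcal B}|\psi(\omega)-1|\le\sum_j|\phi_j(\omega)-1| .$$
The right side has $\widetilde\beta$-average at most $1/4$. Let $\omega_A$ be the first frequency in $A$ at which the left side is at most $1/4$.

*The phase.* At $\omega=\omega_A$, use a fresh copy to compute
$$\zeta(\omega)=\sum_{i\in I}q_i\epsilon_i\chi_{-\widehat t_i}(\omega)Y_i(\omega)=h(\omega)\sum_{i\in I}q_i|a_i|\psi_i(\omega)+\text{noise}.$$
The noise is $O(\sqrt{\log N})\|q_I\|$ w.h.p. On the other hand, $I$ carries at least half of the energy, so
$$|h(\omega)|\sum_{i\in I}q_i|a_i|\gtrsim\|q_I\|\sqrt{P(\omega)}\ge\|q_I\|\sqrt{\Lambda/2}.$$
Each $\psi_i(\omega)$ is within $1/4$ of $1$. Thus $\zeta(\omega)$ equals a positive multiple of $h(\omega)$ up to relative error $1/2$, and their arguments differ by at most $\pi/6$.

*All frequencies.* Start with $A=A_0$, and repeatedly delete $\omega_A$ until $\sum_A\widetilde P<4R_1$. This sequence of at most $L$ bands depends only on $\widetilde P$ and $\alpha$. By a union bound, the same constant number of copies serves for all of them.

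Let $\Omega$ be the set of deleted frequencies, and put $w=\widetilde P^{1/2}\zeta/|\zeta|$ on $\Omega$. Both assertions of the lemma follow. ∎

### Theorem 1(b)

By Lemma 3, the pulses missed in Step 1 of Algorithm 3 have energy at most $R_1$. By Lemma 4, the energy of the recorded pulses outside $\Omega$ is $\lessapprox R_1$. It remains to bound the error on $\Omega$.

For any function $\phi$ on $\mathbb Z_L$, the second property in Lemma 4 gives
$$\operatorname{Re}\langle\phi h,\phi w\rangle\ge\tfrac{\sqrt3}4\,\|\phi h1_\Omega\|\,\|\phi w\| .$$
Every difference $v=z_i-c\chi_dz_{i_1}$ has the form $\phi h$, where $\phi$ is a linear combination of two characters $\chi_t$. Hence $\|v\|_w\ge\|v1_\Omega\|/3$.

The seminorm $\|\cdot\|_w$ is shift invariant. It is a maximum over at most $L^2$ planes, so it is $O(\sqrt{\log N})$ on the fresh noise of every frame w.h.p. The true parameters $c=a_i/a_{i_1}$ and $d=t_i-t_{i_1}$ are feasible in Step 3 and give $v=0$. The minimizers therefore satisfy
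$$\|(z_i-c_i\chi_{d_i}z_{i_1})1_\Omega\|^2=O(\log N)\quad\text{for every }i .$$

Thus $(z_i1_\Omega)_i$ lies within squared distance $O(S\log N)$ of the subspace in Step 4. That subspace has dimension at most $4F$, so the projection adds $O(F+\log N)$. Since $F\le M_0$, the total squared error is
$$\lessapprox R_1\lessapprox SF^{1/k_0}+M_0 .$$
Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 2

Notation in this appendix is local, and all constants are absolute. Since $M_0\le\min(N,S\sqrt F)$, condition (3) gives $M,D,\sigma^{-2}\le N$ and $F\ge(D\log N)^{2C}$.

### The distribution

The pulse will be a sum of tones with random signs, so that its power spectrum reveals almost nothing.

Let $\rho=\lceil C_0D\log N\rceil$, where $C_0$ is a large constant. Let $\psi(x)=\sin^\rho(\pi x)$ on $[0,1]$, and $\psi=0$ elsewhere. Let $Q=2L+1$ be the largest odd integer not exceeding $F/(2(D+2)\rho)$. For $1\le j\le L$, let $w_j$ be the unit vector proportional to $\psi(t/F)\cos(2\pi jt/Q)$.

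Take $S$ consecutive cells of length $H=\lfloor N/S\rfloor$, and put $G=\lfloor H/2\rfloor\ge\Delta$. Choose the position $t_i$ in cell $i$ independently, with the probability of offset $t$ proportional to $\psi(t/G)$. With independent uniform signs $\epsilon_i$ and $\xi_j$, set
$$z=(SL)^{-1/2}\sum_{j=1}^L\xi_jZ_j,\qquad Z_j=\sum_{i=1}^S\epsilon_i\,\mathbb S_{t_i}w_j .$$
Each pulse lies inside its cell, $z\in\mathcal M(S,F,\Delta)$, and $\mathbb E\|z\|^2=1$.

No offset has probability greater than $O(\sqrt\rho/G)$. Two independent copies of $t_i$ are therefore within $F$ of each other with probability at most
$$p:=\max\big(1/S,\;C_1\sqrt\rho\,SF/N\big).$$

Call a quantity *negligible* if it is at most $N^{O(D)}2^{-\rho}$. For $C_0$ large enough, all the negligible terms below sum to less than $1/N$.

Let $\Psi$ be a product of at most $D+2$ translates or reflections of $\psi(t/F)$ and $\psi(t/G)$. Since $|\psi^{(j)}|\le(\pi\rho)^j$ for $j\le\rho$, Leibniz's rule gives $|\Psi^{(\rho)}|\le((D+2)\pi\rho/F)^\rho$ almost everywhere. Summing by parts $\rho$ times, we find that for any integer $a\not\equiv0\pmod Q$,
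$$\Big|\sum_t\Psi(t)e^{2\pi\mathrm iat/Q}\Big|\le2N\Big(\frac Q4\cdot\frac{(D+2)\pi\rho}F\Big)^\rho\le2N2^{-\rho}.$$
In particular, the normalizing factors of the $w_j$ are at most $1$. We also obtain two facts.

**(N1)** The inner product $\langle\mathbb S_tw_j,\mathbb S_{t'}w_{j'}\rangle$ is negligible if $j\ne j'$.

**(N2)** For $m\le D+1$, the tensor $\mathbb E\bigotimes_{l\le m}\mathbb S_{t_i}w_{j_l}$ is negligible unless $\pm j_1\pm\dots\pm j_m\equiv0\pmod Q$ for some choice of signs. We call such a tuple *resonant*.

### Reduction to partial traces

Let $\kappa_q$ be the order-$q$ cumulant tensor of $z$. It vanishes for odd $q$. Let $\operatorname{tr}^r\kappa_q$ be its contraction along $r$ disjoint pairs of slots, none of which involves the first slot.

Almost every $\Phi$ is injective on the finite support of $z$. For such $\Phi$, apply (1) with $X=\Phi z/\sigma$ to each coordinate of $z$. This gives
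$$1-\mathbb E\|f_\Phi(y)-z\|^2\le\sum_{q=2}^{D+1}\sigma^{-2(q-1)}\,\mathbb E_\Phi\big\|(I\otimes\Phi^{\otimes(q-1)})\kappa_q\big\|^2 .$$

Expand the expectation over $\Phi$ by Wick's formula. A pairing with $r$ pairs inside each of the two factors contributes $\|\operatorname{tr}^r\kappa_q\|^2$, multiplied by at most $M^{q-1-r}$ choices of rows. Hence
$$1-\mathbb E\|f_\Phi(y)-z\|^2\le\sum_{q=2}^{D+1}\sigma^{-2(q-1)}q^{O(q)}\max_rM^{q-1-r}\|\operatorname{tr}^r\kappa_q\|^2.\tag{8}$$

### Expansion of the cumulants

Condition on $\xi$ and apply the law of total cumulance [22]:
$$\kappa_q=(SL)^{-q/2}\sum_\pi\sum_{\mathbf j\in\{1,\dots,L\}^q}\kappa\Big(\prod_{l\in B}\xi_{j_l}:B\in\pi\Big)\bigotimes_{B\in\pi}\mathcal C(\mathbf j_B).$$
Here $\pi$ runs over the partitions of the $q$ slots into blocks. The tensor $\mathcal C(\mathbf j_B)$ is the joint cumulant of $(Z_{j_l})_{l\in B}$. By independence, it is a sum of one cumulant for each cell.

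Fix $\pi$, and let $b$ be its number of blocks. The scalar cumulant has modulus at most $q^{O(q)}$. The term for $\mathbf j$ is zero or negligible unless all of the following hold.

1. Every block has even size and is resonant. This follows from the signs $\epsilon_i$ and from (N2), since a union of resonant tuples is resonant.
2. Every value occurs an even number of times in $\mathbf j$. This follows by flipping one sign $\xi_j$.
3. The blocks are connected through shared values. Otherwise the scalar cumulant involves two independent groups.
4. If $b\ge2$, no block has $\prod_{l\in B}\xi_{j_l}\equiv1$. Otherwise the scalar cumulant has a constant argument.

Call such $\mathbf j$ *admissible*. A resonant block of size two has equal entries, so its monomial is constant. For $q\ge4$, every block therefore has size at least four, and $b\le q/4$.

*There are at most $q^{O(q)}L^{q/2-b+1}$ admissible tuples.* Form the bipartite multigraph between blocks and distinct values, with one edge for each slot. It is connected and has even degrees, so it has an Euler tour. Pair the two slots used at each passage of the tour through a value. Paired slots have equal values, and the $q/2$ pairs form a connected graph on the blocks.

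There are $q^{O(q)}$ choices for the pairing, a spanning tree, and the signs in the resonance relations. Choose the values on the $q/2-b+1$ pairs outside the tree. The resonance relations then determine the values on the tree, starting from its leaves.

*For admissible $\mathbf j$, the tensor $W_{\mathbf j}=\operatorname{tr}^r\bigotimes_B\mathcal C(\mathbf j_B)$ satisfies $\|W_{\mathbf j}\|^2\le q^{O(q)}(Sp)^b$.* Group the blocks into clusters linked by the contracted pairs. The tensor factors over the clusters. Within a cluster all blocks must use the same cell, because different cells are disjoint.

Expand the cumulants into moments, which gives $q^{O(q)}$ terms counted with their coefficients. For a given cell, each term is the expectation of a contracted product of shifted unit vectors. Different blocks use independent copies of the shift. There are two cases.

- If the cluster has an uncontracted slot, write the squared norm of the term using a second, independent set of shifts. The integrand is bounded by $1$, and it vanishes unless the two shifts in that slot are within $F$. The squared norm is thus at most $p$. Different cells give orthogonal tensors, for a total of at most $Sp$.
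- If the cluster is fully contracted, then $b\ge2$, because the first slot lies elsewhere. If the cluster is a single block, condition 4 forces some contracted pair to have unequal values, and $W_{\mathbf j}$ is negligible by (N1). Otherwise some contracted pair joins two independent shifts, so each cell contributes at most $p$ in modulus. The square of the sum is at most $(Sp)^2$, and the cluster has at least two blocks.

Since $Sp\ge1$, multiplying over the clusters proves the bound.

### Summation

By (N1), $W_{\mathbf j}$ is negligible unless $\mathbf j$ is constant on each contracted pair. Likewise, $\langle W_{\mathbf j},W_{\mathbf j'}\rangle$ is negligible unless $\mathbf j$ and $\mathbf j'$ agree on all uncontracted slots. Each $\mathbf j$ therefore interacts with at most $L^r$ tuples.

Combining this with the two estimates above, we obtain for $q\ge4$, up to a negligible term,
$$\|\operatorname{tr}^r\kappa_q\|^2\le q^{O(q)}(SL)^{-q}L^r\max_{1\le b\le q/4}L^{q/2-b+1}(Sp)^b\le q^{O(q)}L^{r+1}M_1^{-q},$$
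where
$$M_1=S\sqrt L\,\min\Big(1,\frac L{Sp}\Big)^{1/4}\ge\frac{S\sqrt F\min(1,N/S^2)^{1/4}}{(D\log N)^{O(1)}}=\frac{M_0}{(D\log N)^{O(1)}} .$$
For $q=2$ we have $b=1$ and $r=0$. The same estimates give $\|\kappa_2\|^2=O(p/(SL))=O(\sqrt\rho/M_1)$.

Substituting into (8) and using $L\le F$,
$$1-\mathbb E\|f_\Phi(y)-z\|^2\le\frac1N+\sum_{q=1}^{D+1}\left(\frac{(D\log N)^{O(1)}(M+F)}{\sigma^2M_0}\right)^q .$$
Under (3) with $C$ large enough, the right side is at most $1/\log N$. ∎

## References

[1] C. Hegde and R. G. Baraniuk, "Sampling and recovery of pulse streams," arXiv:1004.3273.

[2] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, 2010.

[3] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[4] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[5] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022; arXiv:2008.02269.

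[6] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.

[7] S. Bahmani and J. Romberg, "Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements," arXiv:1506.08159.

[8] K. Lee, Y. Wu, and Y. Bresler, "Near optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization," arXiv:1312.0525.

[9] J. Geppert, F. Krahmer, and D. Stöger, "Sparse power factorization: Balancing peakiness and sample complexity," arXiv:1804.09097.

[10] Y. Zhang, H.-W. Kuo, and J. Wright, "Structured local optima in sparse blind deconvolution," arXiv:1806.00338.

[11] T. Bendory, N. Boumal, W. Leeb, E. Levin, and A. Singer, "Multi-target detection with application to cryo-electron microscopy," *Inverse Problems*, 2019.

[12] A. Little, D. Sanz-Alonso, M. Sweeney, and R. Yang, "Functional multi-target detection via bispectrum inversion," arXiv:2605.31579.

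[13] E. Romanov, T. Bendory, and O. Ordentlich, "Multi-reference alignment in high dimensions: Sample complexity and phase transition," arXiv:2007.11482.

[14] Z. Dou, Z. Fan, and H. Zhou, "Rates of estimation for high-dimensional multi-reference alignment," arXiv:2205.01847.

[15] A. S. Bandeira, J. Niles-Weed, and P. Rigollet, "Optimal rates of estimation for multi-reference alignment," *Math. Stat. Learn.*, 2020.

[16] J. Li and A. Liu, "Clustering mixtures with almost optimal separation in polynomial time," arXiv:2112.00706.

[17] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, 2013.

[18] C. A. Metzler, A. Maleki, and R. G. Baraniuk, "From denoising to compressed sensing," *IEEE Trans. Inf. Theory*, 2016.

[19] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, 1985.

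[20] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

[21] B. Even, C. Giraud, and N. Verzelen, "Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering," preprint, 2025.

[22] D. R. Brillinger, "The calculation of cumulants via conditioning," *Ann. Inst. Statist. Math.*, 1969.
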